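\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=35mm]{geometry}
\title{A continuum of incomparable slices of the positive semidefinite cone of size four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\lin}{\operatorname{lin}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}

\begin{document}
\maketitle

\begin{abstract}
Say that a cone $K$ expresses a cone $C$ if $C$ has an exact lift over a finite product of copies of $K$ and second-order cones. Averkov's classification of the second-order cone representable slices of $\cS_+^3$ implies that the slices of $\cS_+^3$ have at most three levels of expressive power, which form a chain. We show that nothing of this kind holds for the next matrix size. We give an explicit one-parameter family of $5$-dimensional slices of $\cS_+^4$ in which no member is expressed by any finite product of the others, although $\cS_+^3$ expresses all of them. More generally, for every $k \ge 3$ a continuum of pairwise incomparable spectrahedral cones lies between $\cS_+^{k-1}$ and $\cS_+^k$. We also show that, for $k \ge 5$, no countable family of slices of $\cS_+^k$ of co-dimension at least $2$ provides lifts for all slices of co-dimension $2$. For $k=3$, one such slice is enough.
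\end{abstract}

\section{Introduction}

Every convex cone gives rise to a class of conic optimization problems, and lifts are the standard tool for comparing such classes \cite{GPT}. Fawzi \cite{Faw} proved that semidefinite constraints of size $3$ cannot in general be replaced by second-order cone constraints. Averkov \cite{Ave1} proved that every further increase of the matrix size gives a strictly larger class, and in \cite{Ave2} he determined which individual constraints of size $3$ do have a second-order cone formulation. His answer sorts these constraints into a very short list. The purpose of this note is to show that for size $4$ there is no such list, not even a countable one.

We write $\cS^k$ for the space of real symmetric $k \times k$ matrices, $\cS_+^k$ for the cone of positive semidefinite (psd) matrices in $\cS^k$, and $\cQ \cong \cS_+^2$ for the three-dimensional Lorentz cone. A \emph{slice} of a cone $K$ is its intersection with a linear subspace. Linear images of slices of $K$ are said to have a \emph{$K$-lift}. A cone with a $\cQ^m$-lift for some $m$ is \emph{second-order cone representable (socr)}. We call a cone \emph{spectrahedral} if it is linearly isomorphic to a slice of some $\cS_+^k$. Slices $S$ and $G S G^\top$ of $\cS_+^k$, with $G$ invertible, are \emph{congruent}.

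We say that $K$ \emph{expresses} $C$, and write $C \sqsubseteq K$, if $C$ has a $(K \times \cQ)^m$-lift for some $m$. This relation is a preorder. Two cones are \emph{equivalent} if each expresses the other and \emph{incomparable} if neither does.

By \cite[Theorem~1]{Ave2}, the socr slices of $\cS_+^3$ are those of dimension at most $4$ together with those cut out by the orthogonal complement of a non-zero singular matrix. The proof of that theorem shows that every other proper slice is isomorphic to the Hankel cone
\[
	\cH := \setcond{(a_{ij}) \in \cS_+^3}{a_{22}=a_{13}}.
\]
So every slice of $\cS_+^3$ is equivalent to a member of the chain
\begin{equation} \label{chain}
	\cQ \sqsubseteq \cH \sqsubseteq \cS_+^3 .
\end{equation}

For a real number $\kappa>4$, let $C_\kappa$ be the cone of all psd matrices of the form
\begin{equation} \label{pencil}
	\begin{pmatrix}
		x_0 & \kappa x_1 & x_2 & 0 \\
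		\kappa x_1 & x_0+\kappa^2 x_2 & x_1+\kappa x_3 & x_2 \\
		x_2 & x_1+\kappa x_3 & x_2+x_4 & x_3 \\
		0 & x_2 & x_3 & x_4
	\end{pmatrix},
	\qquad x_0,\ldots,x_4 \in \R .
\end{equation}
Our main result says that the number $\kappa$ can be recovered from the class of cones that $C_\kappa$ expresses.

\begin{thm} \label{main}
	Let $\kappa,\kappa_1,\ldots,\kappa_n>4$ and $m \ge 0$.
	\begin{itemize}
		\item[(a)] $C_\kappa$ is a $5$-dimensional slice of $\cS_+^4$ and has an $(\cS_+^3)^2$-lift.
		\item[(b)] $C_\kappa$ has a $(C_{\kappa_1} \times \cdots \times C_{\kappa_n} \times \cQ^m)$-lift if and only if $\kappa \in \{\kappa_1,\ldots,\kappa_n\}$.
		\item[(c)] The only slices of $\cS_+^3$ that $C_\kappa$ expresses are the socr ones.
	\end{itemize}
\end{thm}

In particular, the cones $C_\kappa$ are pairwise incomparable, and all of them lie strictly between second-order cone programming and semidefinite programming with blocks of size $3$. By \eqref{chain}, size $4$ is the smallest size for which even two incomparable slices exist.

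The construction works at every step of the hierarchy of block sizes.

\begin{thm} \label{levels}
	For every $k \ge 3$ there is a family $(K_\lambda)_{\lambda>1}$ of spectrahedral cones of dimension $2k-1$ with the following properties.
	\begin{itemize}
		\item[(a)] Each $K_\lambda$ has an $(\cS_+^k)^m$-lift for some $m$.
		\item[(b)] $K_\lambda$ has a $\bigl(K_{\mu_1} \times \cdots \times K_{\mu_n} \times (\cS_+^{k-1})^m\bigr)$-lift if and only if $\lambda \in \{\mu_1,\ldots,\mu_n\}$.
	\end{itemize}
\end{thm}

\begin{cor} \label{posets}
	Let $k \ge 3$. With respect to $\sqsubseteq$, the spectrahedral cones that lie strictly between $\cS_+^{k-1}$ and $\cS_+^k$ include a continuum of pairwise incomparable cones and a copy of every finite partially ordered set.
\end{cor}

The theorem of \cite{Ave2} can also be read as a statement about co-dimension: a single slice of $\cS_+^3$ of co-dimension at least $2$, namely a copy of $\cQ$, provides lifts for all the others. We show that this fails for $k \ge 5$, because many slices have no lifts over slices of the same size apart from the obvious ones. For $X \subseteq \R^k$ put
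\[
	S(X) := \cS_+^k \cap \lin \setcond{xx^\top}{x \in X},
\]
where $\lin$ is the linear hull.

\begin{thm} \label{rigid}
	Let $X \subseteq \R^k$ be an irreducible real algebraic set of dimension at least $3$ that spans $\R^k$, and let $S_1,\ldots,S_m$ be slices of $\cS_+^k$. Then $S(X)$ has an $(S_1 \times \cdots \times S_m)$-lift if and only if $S(X)$ is congruent to a slice of one of $S_1,\ldots,S_m$.
\end{thm}

\begin{cor} \label{codim2}
	Let $k \ge 5$. For real numbers $\theta_1<\cdots<\theta_k$, the slice
	\[
		P_\theta := \Bigl\{ (a_{ij}) \in \cS_+^k \,:\, \sum_{j=1}^k (-1)^j a_{jj} = \sum_{j=1}^k (-1)^j \theta_j a_{jj} = 0 \Bigr\}
	\]
	has co-dimension $2$. The slices $P_\theta$ and $P_{\theta'}$ are incomparable unless a M\"obius transformation maps $\{\theta_1,\ldots,\theta_k\}$ onto $\{\theta'_1,\ldots,\theta'_k\}$. For every countable family of slices of $\cS_+^k$ of co-dimension at least $2$, some $P_\theta$ has no lift over any finite product of members of the family.
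\end{cor}

Table~\ref{overview} puts these results next to the known ones.

\begin{table}[htb]
\begin{center}
\begin{tabular}{lll}
	\hline
	\textbf{slices of $\cS_+^k$} & \textbf{equivalence classes} & \textbf{source} \\
	\hline
	$k=3$ & a chain of at most three & \cite{Ave2} \\
	any $k$, dimension at most $3$ & one & \cite{Sch1} \\
	$k=4$, dimension $5$ & a continuum of incomparable ones & Theorem~\ref{main} \\
	$k \ge 5$, co-dimension $2$ & a continuum of incomparable ones & Corollary~\ref{codim2} \\
	\hline
\end{tabular}
\end{center}
\caption{\label{overview} Expressive power of slices. The second row is a consequence of Scheiderer's theorem that closed convex semialgebraic sets in the plane are socr.}
\end{table}

The closest earlier lower bounds are those of Fawzi \cite{Faw} and Averkov \cite{Ave1} and their generalization by Saunderson \cite{Sau}. They compare the neighborliness of $C$ with the lengths of chains of faces of $K$. Such a comparison can exclude $C \sqsubseteq K$ only if $K$ has shorter chains than $C$, so it cannot separate two cones in both directions. We know of no earlier example of two incomparable spectrahedral cones. On the positive side, Scheiderer \cite{Sch2} recently proved that hyperbolicity cones with Nash-smooth boundary are socr. Theorem~\ref{rigid} is an analogue, for lifts, of Hildebrand's result \cite{Hil} that linearly isomorphic slices generated by matrices of rank one are isomorphic as slices.

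Two of our tools come from these papers. We keep track of sums of column spaces as in \cite{Ave1,Sau}, and we study a lift locally along a semialgebraic section as in \cite{Sch1}. The new ingredient is a real-valued invariant. The cone $C_\kappa$ contains the curve given by $x_j=t^j$. Two distinct points $s,t$ of this curve lie on a common proper face exactly when $s=\lambda^{\pm 1}t$, where $\kappa=(1+\lambda)^2/\lambda$. A lift can carry this pattern over to another value of $\lambda$ only by a substitution $t \mapsto \gamma t^r$, and two different estimates exclude $|r|<1$ and $|r|>1$.

We leave the following questions open.

\begin{prob}
	Does $\cH$ express every $C_\kappa$? Do the slices of $\cS_+^4$ of co-dimension $2$ fall into finitely many equivalence classes?
\end{prob}

\section{Proofs}

We write $Y \preceq Y'$ if $Y'-Y$ is psd, and $\im Y$ for the column space of $Y$. For psd matrices one has $\im(Y+Y')=\im Y+\im Y'$, and $\im Y \subseteq \im Y'$ holds if and only if $Y \preceq N Y'$ for some $N>0$. The phrase \emph{for small $t$} means for all $t$ in some interval $(0,t_*)$.

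We use the following standard facts from real algebraic geometry \cite{BCR}. A surjective semialgebraic map has a semialgebraic section. A semialgebraic map is analytic on some connected semialgebraic analytic submanifold of full dimension in its domain. A semialgebraic condition on $t$ either holds for small $t$ or fails for small $t$. A semialgebraic function of $t$ is continuous for small $t$, and it either vanishes for small $t$ or has the form $\gamma t^r(1+o(1))$ as $t \to 0$, with $\gamma \ne 0$ and $r$ rational.

All that we need to know about lifts is contained in the first proposition.

\begin{prop} \label{transfer}
	Let a convex cone $C$ of psd matrices have an $(S_1 \times \cdots \times S_m)$-lift, where each $S_i$ is a slice of a psd cone. Let $A : X \to C$ be a semialgebraic map. Then there are semialgebraic maps $Z_i : X \to S_i$ such that, for all finite families of points $x_j \in X$ and numbers $c_j \in \R$,
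	\[
		\sum_j c_j Z_i(x_j) \succeq 0 \ \text{ for all } i
		\qquad \Longrightarrow \qquad
		\sum_j c_j A(x_j) \succeq 0 .
	\]
\end{prop}
\begin{proof}
	Write $C=\pi(F)$, where $F=L \cap (S_1 \times \cdots \times S_m)$, $L$ is a linear space and $\pi$ is a linear map. Choose a semialgebraic map $Z=(Z_1,\ldots,Z_m) : X \to F$ with $\pi \circ Z=A$. The point $\sum_j c_j Z(x_j)$ lies in $L$, and its $i$-th component lies in $\lin S_i$. If all components are psd, the point lies in $F$, and so its image lies in $C$.
\end{proof}

Next we construct the cones. Fix $k \ge 3$, number the coordinates of $\R^{k+1}$ by $0,\ldots,k$, and put $g(t):=(1,t,\ldots,t^k)^\top$. For $\lambda>1$ let
\begin{gather*}
	u_\lambda(t) := \frac{g(\lambda t)-g(t)}{t}, \qquad
	v_\lambda(t) := \lambda^k g(t)-g(\lambda t), \\
	A_\lambda(t) := u_\lambda(t)u_\lambda(t)^\top+v_\lambda(t)v_\lambda(t)^\top .
\end{gather*}
The $i$-th entries of $u_\lambda(t)$ and $v_\lambda(t)$ are $a_i t^{i-1}$ and $b_i t^i$, where $a_i:=\lambda^i-1$ and $b_i:=\lambda^k-\lambda^i$. Since $a_0=b_k=0$, both vectors are polynomials in $t$ of degree $k-1$. We have
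\begin{equation} \label{chord}
	g(t)=\frac{v_\lambda(t)+t u_\lambda(t)}{\lambda^k-1}, \qquad g(\lambda t)=g(t)+t u_\lambda(t),
\end{equation}
so that $\im A_\lambda(t)=\lin\{g(t),g(\lambda t)\}$ for $t \ne 0$. For $h \ne 0$ and $D_h:=\Diag(1,h,\ldots,h^k)$,
\begin{equation} \label{scaling}
	A_\lambda(hs)=D_h \bigl( h^{-2}u_\lambda(s)u_\lambda(s)^\top+v_\lambda(s)v_\lambda(s)^\top \bigr) D_h .
\end{equation}

Replacing each power $t^n$ in $A_\lambda(t)$ by a variable $x_n$ gives a matrix $M_\lambda(x)$ that depends linearly on $x=(x_0,\ldots,x_{2k-2})$. Its entries are
\[
	M_\lambda(x)_{ij}=a_i a_j x_{i+j-2}+b_i b_j x_{i+j},
\]
where terms with an index out of range have coefficient zero. The first and last rows determine $x$, so $M_\lambda$ is injective. Let $T_\lambda$ be the slice of $\cS_+^{k+1}$ formed by the psd matrices $M_\lambda(x)$.

For $k=3$, put $\beta:=b_2/a_2$ and $G:=\Diag(1/b_0,\,1/a_1,\,\beta/a_2,\,\beta^2/a_3)$. Then
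\[
	G u_\lambda(t/\beta)=(0,1,t,t^2)^\top, \qquad G v_\lambda(t/\beta)=(1,\kappa t,t^2,0)^\top,
	\qquad \kappa=\frac{(1+\lambda)^2}{\lambda}.
\]
Hence $G A_\lambda(t/\beta) G^\top$ is the matrix \eqref{pencil} with $x_j=t^j$, and
\begin{equation} \label{congruent}
	G T_\lambda G^\top=C_\kappa .
\end{equation}
The map $\lambda \mapsto \kappa$ is a bijection from $(1,\infty)$ onto $(4,\infty)$.

\begin{prop} \label{rank2} Let $\lambda>1$.
	\begin{itemize}
		\item[(a)] For $k=3$ there are a ray $E_0$ and a slice $E \cong \cQ$ of $T_\lambda$ such that every matrix of rank at most $2$ in $T_\lambda$ lies in $E_0 \cup E$ or is a positive multiple of some $A_\lambda(t)$. The sum of two linearly independent matrices of $E$ is positive definite.
		\item[(b)] For every $k \ge 3$ there is an $\eta=\eta(k,\lambda)>0$ such that every non-zero matrix $M_\lambda(x)$ of rank at most $2$ with $|x_n| \le \eta x_0$ for all $n \ge 1$ is a positive multiple of some $A_\lambda(t)$.
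	\end{itemize}
\end{prop}
\begin{proof}
	\emph{(a):} By \eqref{congruent} we may work with $C_\kappa$, in the coordinates of \eqref{pencil}. A zero diagonal entry of a psd matrix forces a zero row. So $x_0=0$ implies $x_1=x_2=x_3=0$, and these matrices form the ray $E_0$. Likewise, $x_4=0$ implies $x_1=x_2=x_3=0$, which gives the multiples of the point $t=0$ of the curve.

	Let $E$ be the slice given by $x_0=\kappa^2 x_4$ and $x_1=-\kappa x_3$. If these equations hold and $x_4>0$, the Schur complement of \eqref{pencil} with respect to its first and last diagonal entries is
	\[
		\frac{\omega}{x_4} \Diag(\kappa^2,1), \qquad \text{where } \omega:=x_4^2+x_2x_4-\frac{x_2^2}{\kappa^2}-x_3^2 .
	\]
	The form $\omega$ has signature $(1,2)$ and is negative definite on the plane $x_4=0$. So $E$ is described by $x_4 \ge 0$ and $\omega \ge 0$, it is isomorphic to $\cQ$, and its relative interior consists of positive definite matrices. This proves the assertion about sums.

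	It remains to consider a matrix of rank at most $2$ with $x_0=1$ and $x_4>0$. Its Schur complement vanishes. With $d:=x_4-x_2^2$, this means
	\begin{align}
		\kappa^2 x_1^2 x_4 & = d+\kappa^2 x_2 x_4, \label{e1} \\
		x_3^2 & = x_4(x_2+d), \label{e2} \\
		x_1 x_4(1-\kappa x_2) & = x_3(x_2-\kappa x_4). \label{e3}
	\end{align}
	We square \eqref{e3}, multiply by $\kappa^2/x_4$ and substitute \eqref{e1} and \eqref{e2}. The result is
	\begin{align*}
		0 & = (d+\kappa^2 x_2 x_4)(1-\kappa x_2)^2-\kappa^2(x_2+d)(x_2-\kappa x_4)^2 \\
		& = d\,(1-\kappa^2 x_4)\bigl(1+\kappa^2 x_4+\kappa(\kappa-2)x_2\bigr).
	\end{align*}
	The last factor is clearly positive if $x_2 \ge 0$. By \eqref{e2} it equals $(1-\kappa x_2)^2+\kappa^2 x_3^2/x_4$, so it is positive for $x_2<0$ as well. Thus $d=0$ or $\kappa^2x_4=1$.

	If $d=0$, then \eqref{e1} and \eqref{e2} give $x_2=x_1^2$, $x_4=x_1^4$ and $x_3=\pm x_1^3$, with $x_1 \ne 0$. The plus sign gives a point of the curve. For the minus sign, \eqref{e3} yields $\kappa x_1^2=1$, and the matrix lies in $E$. If $d \ne 0$, then $\kappa^2x_4=1$ and $\kappa x_2 \ne 1$. Now \eqref{e3} yields $x_1=-\kappa x_3$, and again the matrix lies in $E$.

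	\emph{(b):} We may assume $x_0=1$. At $x^\circ:=(1,0,\ldots,0)$ we have $M_\lambda(x^\circ)=\Diag(b_0^2,a_1^2,0,\ldots,0)$. For $x$ near $x^\circ$, rank at most $2$ means that the Schur complement of the leading $2 \times 2$ block vanishes. Its entries are $M_\lambda(x)_{ij}+O(\|x-x^\circ\|^2)$ with $2 \le i,j \le k$. For each $n=2,\ldots,2k-2$ pick one entry with $i+j=n+2$. The linear parts $a_ia_jx_n+b_ib_jx_{n+2}$ of these entries form a triangular system in $x_2,\ldots,x_{2k-2}$ with non-zero diagonal. By the implicit function theorem, a solution near $x^\circ$ is determined by $x_1$. Since $x_n=x_1^n$ is a solution, it is the only one.
\end{proof}

We now define
\[
	K_\lambda :=
	\begin{cases}
		T_\lambda & \text{if } k=3, \\
		\setcond{M_\lambda(x) \in T_\lambda}{|x_n| \le \eta(k,\lambda)\, x_0 \text{ for all } n \ge 1} & \text{if } k \ge 4 .
	\end{cases}
\]
In both cases $K_\lambda$ contains $A_\lambda(t)$ for small $t$.

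The next proposition gives an inequality satisfied by all semialgebraic curves in $\cS_+^{k-1}$ and in the cones $K_\mu$ with $\mu \ne \lambda$. Afterwards we show that the curve $A_\lambda$ violates it. The inequality involves a perturbed geometric progression: for $0<\delta<1$ put
\[
	\sigma_l:=\lambda^l \quad (0 \le l \le k-3), \qquad \sigma_{k-2}:=\lambda^{k-2}+\delta .
\]
From here on, the constants hidden in $O(\cdot)$ do not depend on $t$ or $\delta$.

\begin{prop} \label{key}
	Let $k \ge 3$ and $\lambda>1$. Let $Z(t)$ be a semialgebraic function, defined for small $t$, with values either in $\cS_+^n$ for some $n \le k-1$ or in $K_\mu$ for some $\mu \ne \lambda$. Then, for every sufficiently small $c>0$, there is a positive function $\varepsilon(t)$ with $\varepsilon(t) \to 0$ as $t \to 0$ such that
	\begin{equation} \label{ineq}
		Z(t/2) \preceq \varepsilon(t) \Bigl( \frac{1}{t^2\delta^2} \sum_{l=0}^{k-2} Z(\sigma_l t)+Z(t^2)+t^{2k-2} Z(c) \Bigr)
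	\end{equation}
	holds for small $t$ and for all $\delta>0$ below a positive bound that may depend on $t$.
\end{prop}
\begin{proof}
	For $j=1,\ldots,k$ let
	\[
		V_j(t):=\im Z(t)+\im Z(\lambda t)+\cdots+\im Z(\lambda^{j-1}t).
	\]
	For small $t$, the dimension $d_j$ of $V_j(t)$ does not depend on $t$.

	\emph{Case~1: $d_j=d_{j+1}$ for some $j \le k-1$.} Both $V_j(t)$ and $V_j(\lambda t)$ lie in $V_{j+1}(t)$ and have the same dimension as this space. So $V_j(t)=V_j(\lambda t)$ for small $t$. The orthogonal projector onto $V_j(t)$ is bounded and semialgebraic, and therefore has a limit as $t \to 0$. Being invariant under $t \mapsto t/\lambda$, it equals this limit. Thus $V_j(t)$ is a fixed space $V$, which contains $\im Z(s)$ for small $s$.

	Fix a small $t$. The matrix $\sum_{l=0}^{k-2} Z(\lambda^l t)$ is positive definite on $V$. By continuity there is a number $N(t)$ with $Z(t/2) \preceq N(t) \sum_l Z(\sigma_l t)$ for all sufficiently small $\delta$. So \eqref{ineq} holds with $\varepsilon(t)=t$ once $\delta$ is small enough.

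	\emph{Case~2: $d_1<d_2<\cdots<d_k$.} Then $d_1 \ge 1$ and $d_k \ge k$, so $Z$ takes values in $K_\mu$. From $d_k \le k+1$ we get $d_1 \le 2$ and $d_2 \le 3$. Since $d_1<d_2$, the matrices $Z(t)$ and $Z(\lambda t)$ are linearly independent. For $k=3$ it follows that $Z(t)$ lies outside $E_0$ for small $t$, and also outside $E$, as otherwise $d_2=4$. Hence, for every $k$, Proposition~\ref{rank2} gives
	\[
		Z(t)=w(t)\,A_\mu(\varphi(t)) \qquad \text{for small } t,
	\]
	with semialgebraic functions $w>0$ and $\varphi$. We have $\varphi(t) \ne \varphi(\lambda t)$, and consequently $\varphi(t) \ne 0$, for small $t$.

	The values of $g$ at four distinct points are linearly independent. So $d_2 \le 3$ implies that two of the numbers $\varphi(t)$, $\mu\varphi(t)$, $\varphi(\lambda t)$, $\mu\varphi(\lambda t)$ coincide. Therefore $\varphi(\lambda t)=\nu\varphi(t)$ for small $t$, with a fixed $\nu \in \{\mu,1/\mu\}$. Writing $\varphi(t)=\gamma t^r(1+o(1))$, we find $\nu=\lambda^r$. The function $\varphi(t)/t^r$ is then invariant under $t \mapsto t/\lambda$, and so
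	\[
		\varphi(t)=\gamma t^r \qquad \text{for small } t .
	\]
	Put $\rho:=|r|$. Then $\mu=\lambda^\rho$, which shows that $\rho \ne 0$ and $\rho \ne 1$. We take $c$ so small that this description of $Z$ is valid on $(0,c]$.

	\emph{Subcase~2a: $\rho<1$.} Let $s_l:=\sigma_l^{\,r}$. The numbers $s_l$ and $\mu s_l$ with $l \le k-3$ take exactly $k-1$ distinct values. For $\delta=0$, exactly one of $s_{k-2}$ and $\mu s_{k-2}$ is among these values, and the derivative of $s_{k-2}$ with respect to $\delta$ is non-zero. For small $\delta>0$ we thus obtain $k+1$ distinct numbers $z$, whose Vandermonde determinant has a simple zero at $\delta=0$. The inverse of the Vandermonde matrix is $O(1/\delta)$, so $I \preceq O(\delta^{-2}) \sum_z g(z)g(z)^\top$. By \eqref{chord}, we have $g(z)g(z)^\top \preceq O(1) A_\mu(s_l)$ for $z \in \{s_l,\mu s_l\}$. Hence
	\[
		A_\mu(2^{-r}) \preceq O(\delta^{-2}) \sum_l A_\mu(s_l).
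	\]
	Let $h:=\varphi(t)$. By \eqref{scaling}, the matrix $A_\mu(hs)$ lies between $\min(1,h^{-2})$ and $\max(1,h^{-2})$ times $D_hA_\mu(s)D_h$. The ratio of the larger factor to the smaller one is $O(t^{-2\rho})$. Moreover, $\varphi(t/2)=2^{-r}h$, $\varphi(\sigma_l t)=s_l h$ and $w(t/2)=O(w(\sigma_l t))$. It follows that
	\[
		Z(t/2) \preceq O(t^{-2\rho}\delta^{-2}) \sum_l Z(\sigma_l t),
	\]
	and \eqref{ineq} holds with $\varepsilon(t)=O(t^{2-2\rho})$.

	\emph{Subcase~2b: $\rho>1$.} Let $P(z)$ be the matrix with columns $u_\mu(\gamma z)$ and $v_\mu(\gamma z)$ if $r>0$, and with columns $z^{k-1}u_\mu(\gamma/z)$ and $z^{k-1}v_\mu(\gamma/z)$ if $r<0$. It is a polynomial in $z$ of degree at most $k-1$, and
	\[
		Z(s)=\tilde w(s)\,P(s^\rho)P(s^\rho)^\top \qquad (0<s \le c)
	\]
	with a positive semialgebraic function $\tilde w(s)=\gamma' s^p(1+o(1))$.

	We express $P((t/2)^\rho)$ by Lagrange interpolation as $\sum_z \ell_z P(z)$. Here $z$ runs through the $k-1$ nodes $(\sigma_l t)^\rho$ and one further node, which is either $(t^2)^\rho$ or $c^\rho$. For both choices all coefficients $\ell_z$ are $O(1)$, and the coefficient of the node $c^\rho$ is $O(t^{(k-1)\rho})$. The Cauchy--Schwarz inequality gives
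	\[
		P((t/2)^\rho)P((t/2)^\rho)^\top \preceq k \sum_z \ell_z^2 P(z)P(z)^\top .
	\]
	So the two choices lead to
	\begin{align*}
		Z(t/2) & \preceq O(1) \sum_l Z(\sigma_l t)+O(t^{-p})\,Z(t^2), \\
		Z(t/2) & \preceq O(1) \sum_l Z(\sigma_l t)+O(t^{p+(2k-2)\rho})\,Z(c).
	\end{align*}
	If $p<0$, the first line gives \eqref{ineq} with $\varepsilon(t)=O(t^2+t^{-p})$. If $p \ge 0$, the second line gives \eqref{ineq} with $\varepsilon(t)=O(t^2+t^{(2k-2)(\rho-1)})$.
\end{proof}

\begin{prop} \label{nolift}
	Let $k \ge 3$ and $\lambda>1$, and let $C \subseteq \cS_+^{k+1}$ be a convex cone that contains $A_\lambda(t)$ for small $t$. Then $C$ has no lift over a finite product of copies of $\cS_+^{k-1}$ and cones $K_\mu$ with $\mu \ne \lambda$.
\end{prop}
\begin{proof}
	Suppose that there is such a lift. For $k \ge 4$ we regard $K_\mu$ as a slice consisting of block-diagonal matrices, with the block $M_\mu(x)$ and the $1 \times 1$ blocks $\eta(k,\mu) x_0 \pm x_n$. Apply Proposition~\ref{transfer} to the map $A_\lambda$. Every block of every resulting map $Z_i$ is covered by Proposition~\ref{key}. There are finitely many blocks, so we can use a common $c$, the maximum of their functions $\varepsilon$ and the minimum of their bounds on $\delta$. By Proposition~\ref{transfer}, inequality \eqref{ineq} then holds with $A_\lambda$ in place of $Z$. We construct a vector on which it fails.

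	Let $y^\circ$ be the coefficient vector of the polynomial $(\lambda^k-1)^{-1}\prod_{l=0}^{k-1}(s-\lambda^l)$. It is orthogonal to $g(\lambda^l)$ for $0 \le l \le k-1$, and hence to $u_\lambda(\lambda^l)$ and $v_\lambda(\lambda^l)$ for $0 \le l \le k-2$. The polynomial $u_\lambda(s)^\top y^\circ$ is monic of degree $k-1$, so it equals $\prod_{l=0}^{k-2}(s-\lambda^l)$. For any $y$, the coefficients of $u_\lambda(s)^\top y$ are $a_1y_1,\ldots,a_ky_k$. Consequently there is a vector $y^\delta=y^\circ+O(\delta)$ with
	\[
		u_\lambda(s)^\top y^\delta=\prod_{l=0}^{k-2}(s-\sigma_l),
	\]
	and it satisfies $v_\lambda(\sigma_l)^\top y^\delta=O(\delta)$ for all $l$.

	Put $y:=t^kD_t^{-1}y^\delta$, which is $O(1)$, and $f(s):=y^\top A_\lambda(s)y$. By \eqref{scaling},
	\[
		f(ts)=t^{2k-2}\prod_{l=0}^{k-2}(s-\sigma_l)^2+t^{2k}\bigl(v_\lambda(s)^\top y^\delta\bigr)^2 .
	\]
	Therefore
	\[
		f(t/2) \ge (t/2)^{2k-2}, \quad f(\sigma_l t)=O(t^{2k}\delta^2), \quad f(t^2)=O(t^{2k-2}), \quad f(c)=O(1).
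	\]
	Evaluating \eqref{ineq} on $y$, with any admissible $\delta$, we get $(t/2)^{2k-2} \le \varepsilon(t)\,O(t^{2k-2})$ for small $t$. This contradicts $\varepsilon(t) \to 0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{levels}]
	The cone $K_\lambda$ is spectrahedral. It has dimension $2k-1$, because $M_\lambda$ is injective and the vectors $(1,t,\ldots,t^{2k-2})$ with small $t$ span $\R^{2k-1}$.

	Every $M \in T_\lambda$ has $M_{0k}=0$. One step of Cholesky elimination writes $M$ as the sum of a psd matrix with zero last row and a psd matrix with zero first row. (This is the simplest case of the chordal decomposition of \cite{AHMR}.) So $T_\lambda$ has an $(\cS_+^k)^2$-lift. Since $K_\lambda$ is cut out of $T_\lambda$ by finitely many linear inequalities, Theorem~\ref{levels}(a) follows. In Theorem~\ref{levels}(b), sufficiency is trivial and necessity is Proposition~\ref{nolift} with $C=K_\lambda$.

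	Now let $k=3$. In view of \eqref{congruent} and $\cQ \cong \cS_+^2$, we have also proved parts (a) and (b) of Theorem~\ref{main}. For (c), it suffices by \eqref{chain} to show that no $T_\mu$ expresses $\cH$. Take $\lambda \ne \mu$. There are matrices $G_1,G_2$ with $u_\lambda(t)=G_1(1,t,t^2)^\top$ and $v_\lambda(t)=G_2(1,t,t^2)^\top$. For the Hankel matrix $Y=(x_{i+j})_{i,j=0}^2$ we then have $M_\lambda(x)=G_1YG_1^\top+G_2YG_2^\top$. So a linear image of $\cH$ lies in $\cS_+^4$ and contains all $A_\lambda(t)$. By Proposition~\ref{nolift}, $T_\mu$ does not express this image, and hence does not express $\cH$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{posets}]
	For a finite set $F \subseteq (1,\infty)$ let $K_F:=\cS_+^{k-1} \times \prod_{\lambda \in F} K_\lambda$. Since $\cQ$ is isomorphic to a slice of $\cS_+^{k-1}$, Theorem~\ref{levels} shows that $K_F \sqsubseteq \cS_+^k$, and that $K_F \sqsubseteq K_{F'}$ holds if and only if $F \subseteq F'$. Every non-empty $F$ lies strictly between two other finite sets, so $K_F$ lies strictly between $\cS_+^{k-1}$ and $\cS_+^k$. The one-element sets give the incomparable cones. Finally, every finite partially ordered set is isomorphic to the family of its principal down-sets, ordered by inclusion.
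\end{proof}

For Theorem~\ref{rigid} we need the local form of the fundamental theorem of projective geometry.

\begin{prop}[see \cite{Shi}] \label{ftpg}
	Let $V$ be a connected open subset of a real projective space of dimension at least $2$. Every continuous injective map from $V$ to this space that sends collinear points to collinear points is the restriction of a projective transformation.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{rigid}]
	Sufficiency is clear. For necessity, apply Proposition~\ref{transfer} to the map $x \mapsto xx^\top$ on $X$, and put $R_i(x):=\im Z_i(x)$. Let $U \subseteq X$ be a connected semialgebraic analytic submanifold of dimension $\dim X$ on which all $Z_i$ are analytic. As $X$ is irreducible, every non-empty open subset of $U$ is Zariski dense in $X$. In particular, $U$ spans $\R^k$.

	For a linear hyperplane $H$ of $\R^k$ let
	\[
		W_i(H):=\sum_{x \in U \cap H} R_i(x).
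	\]
	This space depends semialgebraically on $H$, since $k$ summands suffice. If $R_i(x) \subseteq W_i(H)$ for all $i$, then $Z_i(x) \preceq N\sum_j Z_i(x_j)$ holds for all $i$, with some $N>0$ and finitely many $x_j \in U \cap H$. Then $xx^\top \preceq N\sum_j x_jx_j^\top$. We conclude that
	\begin{equation} \label{detect}
		R_i(x) \subseteq W_i(H) \ \text{ for all } i \qquad \Longrightarrow \qquad x \in H .
	\end{equation}

	\emph{Step~1: some $W_i$ maps an open set of hyperplanes to hyperplanes.} Let $e_i(n)$ be the maximal dimension of $R_i(x_1)+\cdots+R_i(x_n)$ over $U^n$, with $e_i(0):=0$. By analyticity, the maximum is attained on a dense open subset of $U^n$. Submodularity of the dimension shows that the differences $e_i(n)-e_i(n-1)$ do not increase with $n$. Call $i$ \emph{essential} if $e_i(k)>e_i(k-1)$. Since $e_i(k) \le k$, an essential $i$ satisfies $e_i(n)=n$ for all $n \le k$.

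	Call a tuple $(x_1,\ldots,x_{k-1}) \in U^{k-1}$ \emph{good} if
	\begin{itemize}
		\item it is linearly independent,
		\item it attains $e_i(k-1)$ for every $i$, and
		\item for every $j$, the tangent space of $U$ at $x_j$ spans $\R^k$ together with any $k-3$ of the other points of the tuple.
	\end{itemize}
	Each of these finitely many conditions is the non-vanishing of an analytic function on $U^{k-1}$ that is not identically zero. For the third kind, this uses that $\dim U \ge 3$ and that $U$ spans $\R^k$. So the good tuples form a dense open set. The hyperplane spanned by a good tuple is transversal to $U$ at each $x_j$. Hence such hyperplanes form a non-empty open subset $\Omega$ of the projective space $\mathbb{P}$ of all hyperplanes.

	Let $H \in \Omega$ and $x \in U \setminus H$. If $i$ is not essential, then $R_i(x) \subseteq W_i(H)$, because adding $x$ to a good tuple cannot increase the dimension of the sum. So, by \eqref{detect}, some essential $i$ has $W_i(H) \ne \R^k$. As $e_i(k-1)=k-1$, this $W_i(H)$ is a hyperplane. By semialgebraicity, there are an essential $i$ and a non-empty open set $V \subseteq \Omega$ such that $\psi:=W_i$ is an analytic map $V \to \mathbb{P}$ whose differential has constant rank. We fix this $i$.

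	\emph{Step~2: $\psi$ is locally injective.} Otherwise, by the constant rank theorem, $\psi$ is constant on a path $H(s)$, $0 \le s \le 1$, in $V$ with $H(0) \ne H(1)$. Let $y(s)$ be a continuous normal vector of $H(s)$. Some point $x_j$ of a good tuple spanning $H(0)$ lies outside $H(1)$. Since $H(0)$ is transversal to $U$ at $x_j$, there is a non-empty open set $U' \subseteq U$ on which $x^\top y(0)$ and $x^\top y(1)$ have opposite signs. Each $x \in U'$ lies on some $H(s)$, so $R_i(x)$ lies in the fixed hyperplane $\psi(H(0))$. This is impossible, because $e_i(k)=k$ is attained on a dense subset of $U^k$.

	After shrinking $V$, we may assume that $\psi$ is injective and that $V$ is convex in an affine chart.

	\emph{Step~3: $\psi$ is projective.} Take a good tuple spanning a hyperplane in $V$. The space $J_0:=\lin\{x_1,\ldots,x_{k-2}\}$ is transversal to $U$ at each of $x_1,\ldots,x_{k-2}$. So every $(k-2)$-dimensional subspace $J$ near $J_0$ contains points $x'_j \in U$ near these. The space $R_i(x'_1)+\cdots+R_i(x'_{k-2})$ has dimension $k-2$ and lies in $\psi(H)$ whenever $J \subseteq H \in V$. Thus $\psi$ preserves collinearity along a non-empty open set of lines of $\mathbb{P}$ that meet $V$. In the chart, collinearity of $\psi(H)$, $\psi(H')$ and $\psi((1-s)H+sH')$ is an analytic identity in $(H,H',s) \in V \times V \times (0,1)$, so it holds everywhere. By Proposition~\ref{ftpg}, there is an invertible matrix $G$ with $\psi(H)=GH$ for all $H \in V$.

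	For every $x \in U$ near $x_1$, the members of $V$ that contain $x$ form a non-empty open subset of the hyperplanes through $x$. Their intersection is $\R x$, and so $R_i(x) \subseteq \R\,Gx$. Since $Z_i$ is non-zero on a dense open subset of $U$, we obtain $Gxx^\top G^\top \in S_i$ for all $x$ in a non-empty open subset of $U$. By Zariski density, $Gxx^\top G^\top \in \lin S_i$ for all $x \in X$. Hence $G\,S(X)\,G^\top$ is a slice of $S_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{codim2}]
	Consider the quadratic forms $q_1=\sum_j (-1)^j x_j^2$ and $q_2=\sum_j (-1)^j \theta_j x_j^2$. As the $\theta_j$ are distinct, their gradients are linearly independent at every non-zero complex common zero. So they define a smooth projective complete intersection of dimension $k-3 \ge 2$. Such a variety is irreducible, and its ideal is generated by $q_1$ and $q_2$. It has the real point given by $x_j^2=\prod_{l \ne j}|\theta_j-\theta_l|^{-1}$, so its real points are Zariski dense. Therefore the common zero set $X \subseteq \R^k$ is irreducible of dimension $k-2 \ge 3$ and spans $\R^k$, and the quadratic forms vanishing on $X$ are the linear combinations of $q_1$ and $q_2$. Thus $P_\theta=S(X)$, and this slice has co-dimension $2$.

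	Suppose that $P_\theta$ has a lift over a product of slices of $\cS_+^k$ of co-dimension at least $2$. Copies of $\cQ$ may be counted among these. By Theorem~\ref{rigid} and a comparison of dimensions, one of the factors is congruent to $P_\theta$.

	A congruence between $P_\theta$ and $P_{\theta'}$ induces a linear isomorphism between the two pencils of quadratic forms, and this isomorphism preserves singularity. Up to scaling, the singular members of the first pencil are the forms $q_2-\theta_j q_1$. So $\{\theta_1,\ldots,\theta_k\}$ and $\{\theta'_1,\ldots,\theta'_k\}$ differ by a M\"obius transformation, which proves the assertion on incomparability. It also shows that the $\theta$ for which $P_\theta$ is congruent to a given slice lie in a semialgebraic set of dimension at most $3<k$. Countably many such sets cannot cover the open set of all increasing $\theta \in \R^k$.
\end{proof}

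\begin{thebibliography}{AHMR88}

\bibitem[AHMR88]{AHMR}
J.~Agler, J.~W. Helton, S.~McCullough, and L.~Rodman, \emph{Positive semidefinite matrices with a given sparsity pattern}, Linear Algebra Appl. \textbf{107} (1988), 101--149.

\bibitem[Ave19a]{Ave1}
G.~Averkov, \emph{Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization}, SIAM J. Appl. Algebra Geom. \textbf{3} (2019), 128--151.

\bibitem[Ave19b]{Ave2}
G.~Averkov, \emph{Second-order cone representable slices of the positive semidefinite cone of size three}, arXiv:1909.08937, 2019.

\bibitem[BCR98]{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, Berlin, 1998.

\bibitem[Faw19]{Faw}
H.~Fawzi, \emph{On representing the positive semidefinite cone using the second-order cone}, Math. Program. \textbf{175} (2019), 109--118.

\bibitem[GPT13]{GPT}
J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas, \emph{Lifts of convex sets and cone factorizations}, Math. Oper. Res. \textbf{38} (2013), 248--264.

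\bibitem[Hil16]{Hil}
R.~Hildebrand, \emph{Spectrahedral cones generated by rank 1 matrices}, J. Global Optim. \textbf{64} (2016), 349--397.

\bibitem[Sau20]{Sau}
J.~Saunderson, \emph{Limitations on the expressive power of convex cones without long chains of faces}, SIAM J. Optim. \textbf{30} (2020), 1033--1047.

\bibitem[Sch21]{Sch1}
C.~Scheiderer, \emph{Second-order cone representation for convex sets in the plane}, SIAM J. Appl. Algebra Geom. \textbf{5} (2021), 114--139.

\bibitem[Sch25]{Sch2}
C.~Scheiderer, \emph{Smooth hyperbolicity cones are second-order cone representable}, arXiv:2509.17121, 2025.

\bibitem[Shi95]{Shi}
B.~Shiffman, \emph{Synthetic projective geometry and Poincar\'e's theorem on automorphisms of the ball}, Enseign. Math. \textbf{41} (1995), 201--215.

\end{thebibliography}

\end{document}
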